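\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^{\ast}}
\newcommand{\ft}{\tilde f}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{Confidence Sets of Optimal Size for the Unregularized\\
Risk Minimizer in Kernel Regression and Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Confidence sets for kernel methods that allow a general loss and a general
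distribution usually refer to the minimizer of a regularized risk. This
article constructs confidence sets for the minimizer $\fs$ of the risk itself.
For the logistic classification loss, the only assumption on the distribution
is that $\fs$ exists in the reproducing kernel Hilbert space. In regression,
bounds on conditional moments are added. The kernel is any continuous kernel on
a compact set, the distribution of the inputs is arbitrary, the model may be
misspecified, and no bound on the norm of $\fs$ is known. We obtain
asymptotically valid ellipsoids uniformly over all continuous linear
functionals, including function values and gradients. They are asymptotically
exact if the rate of the functional is polynomial, and after a small
randomization in all cases. Their size has the order of the modulus of
continuity of the functional, without logarithmic loss, and this order is
optimal for every kernel, input distribution and identified functional. The
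usual regularized estimator can miss it by a power of the sample size for all
regularization parameters at once. Simultaneous confidence bands for $\fs$
follow as a corollary.
\end{abstract}

\section{Introduction}

A kernel method estimates a function by minimizing an empirical risk plus a
penalty $\lambda\|f\|_H^2$ over a reproducing kernel Hilbert space (RKHS) $H$.
For smooth convex losses, Hable \cite{hableA,hableB} proved asymptotic
normality of this estimator and derived confidence ellipsoids for its
functionals. His theory asks almost nothing of the unknown distribution $P$.
In particular, it needs no density of the inputs, no condition on eigenvalues
and no correctly specified model. Its confidence sets, however, cover the
minimizer $f_{P,\lambda_0}$ of the \emph{regularized} risk for a fixed
$\lambda_0>0$. The article \cite{hableB} names the minimizer $\fs$ of the
unregularized risk as the object one would like to cover. It argues from the
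no-free-lunch theorem that $\fs$, even if it exists, is out of reach without
substantial technical assumptions on $P$.

We show that existence is enough. Let $\psi$ be a continuous linear functional
on $H$, let $P_\X$ be the distribution of the inputs, and put
\begin{equation}\label{modulus}
 \omega_n(\psi)=\sup\big\{\psi(h):\
   \|h\|_H^2+n\|h\|_{L_2(P_\X)}^2\le1\big\}.
\end{equation}
This is the largest change of $\psi$ under a bounded perturbation that $n$
observations can hardly detect. We construct an asymptotic confidence interval
for $\psi(\fs)$ whose length is of order $\omega_n(\psi)$, and corresponding
ellipsoids for several functionals (Theorem~\ref{main}). The interval shrinks
whenever $\psi(\fs)$ is identified. No interval that is asymptotically valid
throughout the model can have a smaller order, except at a nowhere dense set of
functions $\fs$ (Theorem~\ref{lower}). As in \cite{hableB}, the asymptotics
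are for each fixed $P$, so that no uniform rate of convergence is implied.

The result cannot be obtained by letting $\lambda$ tend to zero
(Prop.~\ref{failure}). A single Newton step from a preliminary estimate is
enough for the least-squares loss. For other losses it leaves a quadratic
remainder, which is usually controlled by conditions on the complexity of $H$,
on $P_\X$ or on $\psi$. The main observation of this article is that the
remainder is bounded by a small factor times the error in a new linear
quantity with values in a Hilbert space, and that this quantity is, up to a
constant, no harder to estimate than $\psi(\fs)$. It can therefore be estimated
in the same way from half as many observations. After about $\log_2n$
repetitions the data are used up, and the remainders form a convergent
geometric series.

\bigskip

The closest earlier results concern least squares in a correctly specified
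regression model. Tuo and Zou \cite{tuo} prove asymptotic normality of linear
functionals of kernel ridge regression and identify $\lambda\asymp1/n$ as the
optimal order. They assume that $H$ is a Sobolev space, that the errors are
i.i.d., and that the design satisfies a sampling inequality. Mou, Ding,
Wainwright and Bartlett \cite{mou} show that a quantity like (\ref{modulus})
is the local minimax estimation error, under regularity conditions on the
RKHS. The role of the modulus of continuity in Gaussian models is classical;
see \cite{donoho,armstrong}. Confidence bands for least-squares kernel
estimators are given in \cite{singh,giessing,cheng} under conditions on the
spectrum or on the bias. Nonlinear losses are treated for smoothing splines in
\cite{shang}, under conditions on the eigenfunctions, and for sieves in
\cite{chenliao}, under conditions on rates and approximation errors. The
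logistic confidence bounds of \cite{jun,kayal} concern correctly specified
models with a fixed design. Existence of a minimizer in $H$ is the basic
assumption of \cite{marteau}, where it is used for bounds on the risk. We know
of no earlier confidence sets of optimal order for $\fs$ that hold for all
continuous kernels, all input distributions and all linear functionals under
misspecification.

Several ingredients are borrowed. Correcting a preliminary estimate by weighted
scores is standard in semiparametric statistics \cite{dml,hirshberg}, and
\cite{robins} develops corrections of higher order by a different method. Our
weights come from an averaged stochastic gradient recursion
\cite{polyak,bach,dieuleveut}. The lower bound combines a two-point argument
with Baire's theorem, in the spirit of \cite{pfanzagl}, and the bands use the
median device of \cite{nemirovski}.

\bigskip

Section~\ref{setup} fixes the setting. Subsection~\ref{theory} contains the
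construction and the results, and Subsection~\ref{computation} reduces the
construction to matrix calculations. Section~\ref{applications} gives examples.
The proofs are collected in the appendix.

\section{Kernel Methods and the Unregularized Risk}\label{setup}

Let $\X\subset\R^d$ be compact and $\Y\subset\R$ closed. The data $\mathbf D_n$
consist of $n$ independent copies of $Z=(X,Y)\sim P$. We write $z=(x,y)$ and
denote the norm of $L_2(P_\X)$ by $\|\cdot\|_2$. Let $k$ be a continuous kernel
on $\X$, scaled so that $k(x,x)\le1$, with RKHS $H$ and feature map
$\Phi(x)=k(\cdot,x)$. For a measurable loss $L:\X\times\Y\times\R\to[0,\infty)$,
the risk is $\mathcal R(f)=\E L(Z,f(X))$. Derivatives in the last argument are
denoted by $L'$ and $L''$. For a data set $D$, the function $f_{D,\lambda}$
minimizes the empirical risk plus $\lambda\|f\|_H^2$.

We identify $u\otimes\varphi$ with the operator $f\mapsto\la\varphi,f\ra u$ and
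put
\[
 T=\E\,\Phi(X)\otimes\Phi(X),\qquad H_0=(\ker T)^\perp .
\]
Then $\la f,Tf\ra=\|f\|_2^2$, and $H_0$ is the closed span of the $\Phi(x)$
with $x\in\operatorname{supp}P_\X$. For a bounded operator $M$ of finite rank
from $H$ into a Hilbert space and a real number $n>0$, define
\[
 \omega_n(M)=\big\|M(I+nT)^{-1/2}\big\|_{\HS},
\]
where $\HS$ indicates the Hilbert--Schmidt norm. Elements of $H$ are identified
with linear functionals, and for these the definition agrees with
(\ref{modulus}). We abbreviate $\omega_n(\Phi(x))$ to $\omega_n(x)$. By the
spectral theorem, $\omega_n(\psi)\to0$ if and only if $\psi\in H_0$, that is,
if and only if $\psi(f)$ is determined by the values of $f$ on
$\operatorname{supp}P_\X$.

\section{Asymptotic Confidence Sets}

\subsection{Theory}\label{theory}

The first assumption concerns only the loss, which the user chooses.

\begin{assumption}\label{ass-loss}
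For every $z$, the function $t\mapsto L(z,t)$ is convex and infinitely
differentiable. There is a $K>0$ such that
\[
 |\partial_t^{\,p}L''(z,t)|\le p!\,K^p
 \qquad\text{for all $z$, $t$ and }p=0,1,2,\dots
\]
\end{assumption}

By Cauchy's estimates, a multiple of $L$ fulfills this assumption if
$L''(z,\cdot)$ is nonnegative and extends holomorphically to a fixed strip
around the real axis, with a bound independent of $z$.

\begin{assumption}\label{ass-P}
The risk attains a finite minimum on $H$. Let $\fs\in H_0$ be the minimizer of
smallest norm and let $\eps=L'(Z,\fs(X))$. There is a $C_0\ge1$ such that,
almost surely,
\begin{equation}\label{moments}
 \E\Big(\inf_{|t|\le2\|\fs\|_H+1}L''(Z,t)\,\Big|\,X\Big)\ge\frac1{C_0},\quad
 \E(\eps^2|X)\ge\frac1{C_0},\quad \E(\eps^4|X)\le C_0 .
\end{equation}
\end{assumption}

For the logistic classification loss, (\ref{moments}) holds for every $P$.
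The procedure uses neither $C_0$ nor $\|\fs\|_H$. Minimality gives
\begin{equation}\label{foc}
 \E\,\eps\,g(X)=0\qquad\forall\,g\in H,
\end{equation}
but $\E(\eps|X)$ need not vanish: $\fs$ does not have to minimize the risk
among all measurable functions.

\medskip

Let $\psi:H\to\R^m$ be continuous, linear and onto. The matrix analogue of
$\omega_n(\psi)^2$ is
\[
 \Omega_n=\psi(I+nT)^{-1}\psi^\ast\in\R^{m\times m}.
\]
For $n\ge10$, let $N=2^\ell$ be the largest power of two with $5N\le n$. Take
from the data a pilot block $D$ of size $N$ and, for every level
$j=0,\dots,\ell-1$, two blocks of size $N_j=2^{-j}N$, all of them disjoint.
Fix also a continuous kernel $\tilde k$ with $\tilde k(x,x)\le1$ whose RKHS
$\tilde H$ contains $H$ with compact inclusion. Such a kernel always exists
(Lemma~\ref{compact}), and Section~\ref{applications} gives an explicit choice.
Its feature map is denoted by $\tilde\Phi$.

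\medskip

\textit{The pilot.} With $\lambda=N^{-1/4}$, put $\ft=f_{D,\lambda}$ and
\[
 F=\Big\{h\in H:\ \|h\|_H\le1,\ \
     \frac1N\sum_{(x,y)\in D}h(x)^2\le\lambda\Big\}.
\]
The set $F$ contains the candidates for $\fs-\ft$. Define
\[
 c(z)=L''(z,\ft(x)),\qquad
 \rho(z,h)=L'\big(z,\ft(x)+h(x)\big)-c(z)h(x),
\]
and, with $a_p(z)=\partial_t^{\,p}L''(z,\ft(x))/p!$,
\[
 \Psi(z)=\Big((2K)^{-p}a_p(z)\,\tilde\Phi(x)^{\otimes p}\Big)_{p\ge1}
 \ \in\ \mathbb F:=\bigoplus_{p\ge1}\tilde H^{\otimes p}.
\]
Assumption~\ref{ass-loss} gives $0\le c\le1$ and $\|\Psi\|\le1$.

\medskip

\textit{One level.} The input of level $j$ is an operator $M=M_j$ of finite
rank from $H$ into a Hilbert space $E$. Denote the observations in the two
blocks of this level by $Z_i'$ and $Z_i$, $1\le i\le N_j$. From the first
block, define operators on $H$ by $A_0=0$ and
\begin{equation}\label{sgd}
 A_i=\big(I-c(Z_i')\Phi(X_i')\otimes\Phi(X_i')\big)A_{i-1}+\frac{I}{N_j},
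 \qquad G=\frac1{N_j}\sum_{i=1}^{N_j}A_{i-1}.
\end{equation}
From the second block, define $v_i=MG^\ast\Phi(X_i)\in E$ and
\begin{equation}\label{level}
 U_j(h)=-\sum_{i=1}^{N_j}\rho(Z_i,h)\,v_i,\qquad
 M^+f=\sum_{i=1}^{N_j}f(X_i)\;v_i\otimes\Psi(Z_i)\ \in E\otimes\mathbb F.
\end{equation}
Here $U_j(h)$ estimates $M(\fs-\ft)$ by use of a guess $h$ for $\fs-\ft$. The
guess has to be accurate only in the seminorm $\|M^+\cdot\|$.

At level $0$ we take $M_0=\psi$. From the blocks of this level we also compute
two symmetric $m\times m$ matrices, given by
\begin{align*}
 \hat S&=\sum_{i=1}^N L'\big(Z_i,\ft(X_i)\big)^2\,v_iv_i\T,\\
 a\T\hat\Omega a&=\|A_N\psi^\ast a\|_H^2
   +\sum_{i=1}^Nc(Z_i')\,(A_{i-1}\psi^\ast a)(X_i')^2,\qquad a\in\R^m.
\end{align*}
The first is a sandwich estimator of the covariance. The second is positive
definite and estimates the order of magnitude of $\Omega_n$.

\medskip

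\textit{The estimator.} Going forward through the levels, put
\[
 M_1=(\hat\Omega^{-1/2}\otimes I)M_0^+,\qquad
 M_{j+1}=M_j^+\quad(1\le j<\ell).
\]
Going backward, put $h_\ell=0$ and, for $j=\ell-1,\dots,1$, let $h_j$ be the
solution of smallest $H$-norm of
\begin{equation}\label{projection}
 \min_{h\in F}\ \big\|M_jh-U_j(h_{j+1})\big\|.
\end{equation}
The estimator of $\psi(\fs)$ is
\[
 \hat\psi_n=\psi(\ft)+U_0(h_1).
\]
For $\delta\ge0$, let $\hat\Sigma_n=\hat S+\delta\hat\Omega$. With the upper
$\alpha$-quantile $\chi^2_{m,\alpha}$ of the $\chi_m^2$-distribution, define
\[
 C_{n,\alpha}=\big\{w\in\R^m:\
  (w-\hat\psi_n)\T\hat\Sigma_n^{-1}(w-\hat\psi_n)\le\chi^2_{m,\alpha}\big\}.
\]
If $\hat\Sigma_n$ is singular, which can happen only for $\delta=0$, put
$C_{n,\alpha}=\R^m$. The randomized version is
$C'_{n,\alpha}=C_{n,\alpha}+(\delta\hat\Omega)^{1/2}\xi$, where
$\xi\sim\mathcal N_m(0,I)$ is independent of the data.

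\begin{theorem}\label{main}
Let Assumptions~\ref{ass-loss} and \ref{ass-P} be fulfilled. Fix $m\ge1$,
$\alpha\in(0,1)$ and $\delta>0$, and let $\psi=\psi_n$ be any sequence of
continuous linear maps of $H$ onto $\R^m$.
\begin{itemize}
\item[(a)] With $\eps_i=L'(Z_i,\fs(X_i))$ and the weights $v_i$ of level $0$,
\begin{equation}\label{expansion}
 \Omega_n^{-1/2}\big(\hat\psi_n-\psi(\fs)\big)
 =-\Omega_n^{-1/2}\sum_{i=1}^N\eps_iv_i+o_P(1)=O_P(1).
\end{equation}
The eigenvalues of $\Omega_n^{-1}\hat\Sigma_n$ are bounded away from $0$ and
$\infty$ in probability.
\item[(b)] The confidence sets satisfy
\[
 \liminf_{n\to\infty}\Pr\big(\psi(\fs)\in C_{n,\alpha}\big)\ge1-\alpha,\qquad
 \lim_{n\to\infty}\Pr\big(\psi(\fs)\in C'_{n,\alpha}\big)=1-\alpha .
\]
\item[(c)] Suppose that $\psi$ is fixed and that there are $\kappa>1$ and
$\varrho<1$ with
\begin{equation}\label{polynomial}
 \Omega_{\kappa n}\preceq\varrho\,\Omega_n
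 \qquad\text{for all large real }n.
\end{equation}
Then (a) also holds for $\delta=0$, and for this choice
$\Pr(\psi(\fs)\in C_{n,\alpha})\to1-\alpha$.
\end{itemize}
\end{theorem}

Since the sequence $\psi_n$ is arbitrary, (a) and (b) hold uniformly over all
$\psi$. For $m=1$, the length of the interval is of order $\omega_n(\psi)$, and
(\ref{polynomial}) holds whenever $\omega_n(\psi)\asymp n^{-b}(\log n)^{b'}$
with $b>0$. The uniformity also yields a band for the whole function.

\begin{corollary}\label{band}
Let Assumptions~\ref{ass-loss} and \ref{ass-P} be fulfilled and let
$\Phi:\X\to H$ be H\"older continuous. There are functions
$\underline f_n,\overline f_n$, computed from the data without knowledge of
$P$, and a constant $C$ such that, for all large $n$ and with probability at
least $1-1/n$,
\[
 \underline f_n(x)\le\fs(x)\le\overline f_n(x),\qquad
 \overline f_n(x)-\underline f_n(x)\le C\Big(\omega_{n/\log n}(x)+\frac1n\Big)
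 \qquad\forall\,x\in\X .
\]
\end{corollary}

Next we show that the order $\omega_n(\psi)$ cannot be improved, even by
intervals that are valid only pointwise in $P$ and only in a correctly
specified model with known $P_\X$. Let $P_f$ denote either the logistic model
with log-odds $f$ or the regression model $Y=f(X)+\mathcal N(0,1)$. For
$f\in H_0$ and the logistic or the least-squares loss, respectively, $P_f$
fulfills Assumption~\ref{ass-P} with $\fs=f$.

\begin{theorem}\label{lower}
Fix $k$, $P_\X$ and $\alpha\in(0,1/3)$. Consider one of the following cases.
\begin{itemize}
\item[(a)] $\mathcal B=H_0$, $\psi\in H_0\setminus\{0\}$ and
$w_n=\omega_n(\psi)$.
\item[(b)] $\mathcal B=C(\X)$, $\psi(f)=f(x_0)$ with $P_\X(\{x_0\})=0$, and
$w_n=1$.
\end{itemize}
Let $I_n$ be closed, possibly randomized, confidence intervals such that
$\liminf_nP_f^n(\psi(f)\in I_n)\ge1-\alpha$ for every $f\in\mathcal B$. Then,
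for every $f$ in an open dense subset of $\mathcal B$, there is a $t>0$ with
\[
 \liminf_{n\to\infty}P_f^n\big(\operatorname{length}(I_n)\ge t\,w_n\big)
 \ge1-3\alpha .
\]
\end{theorem}

Case (b) is an impossibility result of a known type \cite{pfanzagl}. It is
included to show that $\fs\in H$ cannot be replaced by mere continuity.
Finally, the usual estimator does not attain the order of
Theorem~\ref{main}(a), however its regularization parameter is chosen.

\begin{proposition}\label{failure}
Let $L(z,t)=(y-t)^2/2$ and $\Y=\{-1,1\}$. There are a compact $\X\subset\R$, a
continuous kernel, a distribution $P$ fulfilling Assumption~\ref{ass-P}, sample
sizes $n_b\to\infty$ and points $u_b,u_b'\in\X$ such that
\[
 \Pr\bigg(\inf_{\lambda>0}\ \max_{x\in\{u_b,u_b'\}}
  \frac{|f_{\mathbf D_{n_b},\lambda}(x)-\fs(x)|}{\omega_{n_b}(x)}
  \ge n_b^{1/7}\bigg)\ \xrightarrow[b\to\infty]{}\ 1 .
\]
\end{proposition}

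\subsection{Computation of the Confidence Sets}\label{computation}

The tensor products never have to be formed. For $j\ge1$, we have
$M_jf=\sum_lf(x_l)u_l$, where the $x_l$ are the inputs in the second block of
level $j-1$. Only the Gram matrix $\Gamma=(\la u_l,u_{l'}\ra)$ is needed.
Recursion (\ref{sgd}) gives the matrix $B$ with entries
$B_{li}=(G\Phi(x_l))(X_i)$ in $O(N_j^3)$ operations, and $v_i=\sum_lB_{li}u_l$.
The next Gram matrix is therefore the entrywise product of $B\T\Gamma B$ with
the matrix of the geometrically convergent series
\[
 \la\Psi(Z_i),\Psi(Z_{i'})\ra
 =\sum_{p\ge1}a_p(Z_i)a_p(Z_{i'})
   \bigg(\frac{\tilde k(X_i,X_{i'})}{4K^2}\bigg)^{p}.
\]
The square of the objective in (\ref{projection}) is $w\T\Gamma w$ with
$w_l=h(x_l)+\sum_iB_{li}\rho(Z_i,h_{j+1})$. The solution $h_j$ lies in the span
of the $\Phi(x_l)$ and the features of the pilot block. Thus, given the pilot
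estimate and the kernel values, the method takes $O(n^3)$ operations and fewer
than $\log_2n$ convex quadratic problems, each with two quadratic constraints
and $O(n)$ variables. For the least-squares loss, $\Psi=0$ and only level $0$
is needed.

\section{Applications}\label{applications}

\textit{The kernel.} Every continuous kernel is allowed. Suppose, as in
\cite{hableB}, that $k$ is the restriction of an $r$ times continuously
differentiable kernel on $\R^d$ with $r>d/2$. This covers Gaussian, polynomial
and exponential kernels. Then $\tilde k$ can be a Mat\'ern kernel of Sobolev
order $s\in(d/2,r)$. Indeed, on a ball containing $\X$, the RKHS embeds
continuously into $C^r$ \cite[Cor.~4.36]{steinwart}, and $C^r$ embeds compactly
into $W_2^s$.

\medskip

\textit{The loss.} Up to a constant factor, Assumption~\ref{ass-loss} holds for
the least-squares loss, for the logistic regression loss
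$2\sigma\log\cosh((y-t)/2\sigma)$ and for the logistic classification loss
$\log(1+e^{-yt})$. For the first two, (\ref{moments}) holds if $\E(Y^4|X)$ is
bounded and $\operatorname{Var}(Y|X)$ is bounded away from zero; for the second
this follows from the inequalities of Markov and Paley--Zygmund. For the third,
$|L'|$ and $L''$ lie between positive constants on bounded sets of $t$, so that
no condition is needed.

\medskip

\textbf{Example 1}: Function values and gradients

Theorem~\ref{main} applies to $\fs(x)$ uniformly in $x$, including boundary
points and points near which $P_\X$ has little mass. If $\X$ is a cube,
$H=W_2^s$ with equivalent norms, and $P_\X$ has a density bounded away from $0$
and $\infty$, then the Gagliardo--Nirenberg inequality and bumps of width
$n^{-1/(2s)}$ give $\omega_n(x)^2\asymp n^{-1+d/(2s)}$. For a partial
derivative and $s>1+d/2$, the order is $n^{-1+(d+2)/(2s)}$. Hence
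Theorem~\ref{main}(c) gives exact intervals without randomization, and the band
has width $O((\log n/n)^{1/2-d/(4s)})$. These are the orders found in
\cite{tuo} for ridge regression. Here they hold for all three losses and under
misspecification.

\medskip

\textbf{Example 2}: The Gaussian kernel

For every $P_\X$, the eigenvalues of $T$ are $O(\exp(-\gamma j^{1/d}))$ for
some $\gamma>0$ \cite{belkin}. Therefore
\[
 \int\omega_n(x)^2\,P_\X(dx)=\operatorname{tr}\big(T(I+nT)^{-1}\big)
 =O\big((\log n)^d/n\big).
\]
The intervals for $\fs(x)$ thus have nearly parametric length at typical
inputs, whatever the distribution of the inputs is.

\medskip

\textbf{Example 3}: Integrals

Let $\psi(f)=\int_Bf(x)\,dx$ with $\psi\ne0$, where $P_\X$ has a density
bounded away from zero on $B$. Then $|\psi(f)|\le C\|f\|_2$, so that
$n\,\omega_n(\psi)^2$ increases to a finite limit. Theorem~\ref{main}(c) gives
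exact intervals with length of order $n^{-1/2}$ for every continuous kernel.

\section{Conclusions}

If the unregularized risk has a minimizer in $H$, then, under the moment bounds
(\ref{moments}), all its continuous linear functionals admit asymptotic
confidence sets. The optimal order of their size is the modulus
(\ref{modulus}), which depends only on the kernel, the distribution of the
inputs and the functional. Neither a nonlinear loss nor misspecification
changes this order.

The results have limits. Coverage is not claimed to be uniform in $P$, the
bands are conservative, and splitting the sample costs a constant factor.
Nonlinear functionals and non-analytic losses are not treated, and we have not
studied the behavior in small samples.

\section{Appendix: Proofs}

Assumptions~\ref{ass-loss} and \ref{ass-P} are in force up to the end of the
proof of Corollary~\ref{band}. We write $\theta=\fs-\ft$. The $h_j$ are
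measurable, being the limits as $t\downarrow0$ of the unique minimizers of the
squared objective in (\ref{projection}) plus $t\|h\|_H^2$.

\begin{lemma}\label{compact}
A kernel $\tilde k$ with the required properties exists. For every such kernel,
\[
 \eta(t):=\sup\big\{\|h\|_{\tilde H}:\ h\in H_0,\ \|h\|_H\le1,\
   \|h\|_2\le t\big\}\ \xrightarrow[t\to0]{}\ 0 .
\]
\end{lemma}

\begin{proof}
As $\Phi(\X)$ is compact, there are orthogonal projections
$0=\Pi_0\le\Pi_1\le\dots$ of finite rank with
$\sup_x\|(I-\Pi_j)\Phi(x)\|\le4^{-j}$. Put
\[
 \Phi^\circ(x)=\sum_{j\ge0}2^{j-1}(\Pi_{j+1}-\Pi_j)\Phi(x),\qquad
 B=\sum_{j\ge0}2^{1-j}(\Pi_{j+1}-\Pi_j).
\]
Then $\Phi^\circ$ is continuous, $\|\Phi^\circ\|\le1$, $B$ is compact, and
$f(x)=\la Bf,\Phi^\circ(x)\ra$ for $f\in H$. For the kernel
$\tilde k(x,x')=\la\Phi^\circ(x),\Phi^\circ(x')\ra$ it follows that
$\|f\|_{\tilde H}\le\|Bf\|_H$, so the inclusion is compact.

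A bounded sequence in $H_0$ with $\|h\|_2\to0$ tends to zero weakly, because
$\la Tu,h\ra\to0$ for all $u\in H$ and the range of $T$ is dense in $H_0$. By
compactness it tends to zero in $\tilde H$.
\end{proof}

\begin{lemma}\label{pilot}
There are numbers $t_n\to0$ and events $\mathcal E_n$, determined by the pilot
block and with $\Pr(\mathcal E_n)\to1$, on which
\[
 \theta\in F\cap H_0,\qquad \|\theta\|_H\le t_n,\qquad
 \sup_{h\in F}\|h\|_2^2\le2\lambda .
\]
\end{lemma}

\begin{proof}
In this proof the sums run over the pilot block. Let $\bar c_i$ be the average
of $L''(Z_i,\cdot)$ between $\ft(X_i)$ and $\fs(X_i)$, and let
$\zeta=N^{-1}\sum_i\eps_i\Phi(X_i)$. By (\ref{foc}),
$\|\zeta\|=O_P(N^{-1/2})=O_P(\lambda^2)$. The first-order condition
$N^{-1}\sum_iL'(Z_i,\ft(X_i))\Phi(X_i)+2\lambda\ft=0$ shows that $\ft\in H_0$
almost surely. Its inner product with $\theta$ gives
\[
 \frac1N\sum_i\bar c_i\,\theta(X_i)^2+2\lambda\|\theta\|_H^2
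 =\la\zeta,\theta\ra+2\lambda\la\fs,\theta\ra .
\]
So $\|\theta\|_H\le\|\fs\|_H+1$ with probability tending to one. In that case
$\bar c_i\ge\underline c(Z_i)$, where $\underline c$ is the infimum in
(\ref{moments}). The empirical means of $\underline c\,\Phi\otimes\Phi$ and of
$\Phi\otimes\Phi$ differ from their expectations by $O_P(\lambda^2)$ in
Hilbert--Schmidt norm. Hence
\begin{equation}\label{pilot-ineq}
 C_0^{-1}\|\theta\|_2^2+2\lambda\|\theta\|_H^2
 \le2\lambda\la\fs,\theta\ra+O_P(\lambda^2).
\end{equation}
In particular $\|\theta\|_2=o_P(1)$. Since $\fs$ lies in the closure of the
range of $T$, this implies $\la\fs,\theta\ra=o_P(1)$. Now (\ref{pilot-ineq})
gives $\|\theta\|_H=o_P(1)$ and $\|\theta\|_2^2=o_P(\lambda)$. On the unit ball
of $H$, the empirical and the true squared $L_2$-norms differ uniformly by
$O_P(\lambda^2)$, and the assertions follow.
\end{proof}

Until the end of the proof of Theorem~\ref{main}, we condition on an arbitrary
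sequence of pilot samples in $\mathcal E_n$. Limit statements that hold along
every such sequence hold uniformly on $\mathcal E_n$, and hence
unconditionally. The objects $\ft,\theta,F,c,\rho,\Psi$ are now deterministic.
By (\ref{moments}), the operator $J=\E\,c(Z)\Phi(X)\otimes\Phi(X)$ satisfies
\[
 C_0^{-1}T\preceq J\preceq T\preceq I .
\]

\begin{lemma}\label{inverse}
Consider a level with block size $\nu=N_j$. For fixed $\varphi\in H$, put
$r_i=A_i\varphi$ and $g=G\varphi$. Then
\begin{equation}\label{balance}
 \varphi=r_\nu+\sum_{i=1}^\nu c(Z_i')\,r_{i-1}(X_i')\,\Phi(X_i'),
\end{equation}
\begin{equation}\label{energy}
 \E\Big[\|r_l\|_H^2+\sum_{i=1}^lc(Z_i')\,r_{i-1}(X_i')^2\Big]
 \le4C_0\,\omega_\nu(\varphi)^2\qquad(0\le l\le\nu),
\end{equation}
\begin{equation}\label{g-bound}
 \E\big[\|g\|_H^2+\nu\|g\|_2^2+\|\varphi-\nu Jg\|_H^2\big]
 \le24C_0^2\,\omega_\nu(\varphi)^2 .
\end{equation}
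\end{lemma}

\begin{proof}
Write $c_i=c(Z_i')$. Summing (\ref{sgd}) gives (\ref{balance}). Since
$c_ik(X_i',X_i')\le1$,
\[
 \|r_i\|_H^2-\tfrac2\nu\la r_i,\varphi\ra
 \le\big\|r_i-\tfrac1\nu\varphi\big\|_H^2
 \le\|r_{i-1}\|_H^2-c_i\,r_{i-1}(X_i')^2 .
\]
By independence, $\E r_i=\nu^{-1}\sum_{l=0}^{i-1}(I-J)^l\varphi$. For
$\mu\in[0,1]$ and $i\le\nu$,
\[
 \frac1\nu\sum_{l=0}^{i-1}(1-\mu)^l\le\min\Big\{1,\frac1{\nu\mu}\Big\}
 \le\frac2{1+\nu\mu}.
\]
Thus $\la\E r_i,\varphi\ra\le2\la\varphi,(I+\nu J)^{-1}\varphi\ra
\le2C_0\omega_\nu(\varphi)^2$, and summation over $i$ proves (\ref{energy}).

Let $w=4C_0\omega_\nu(\varphi)^2$. Since
$\E c_ir_{i-1}(X_i')^2=\E\la r_{i-1},Jr_{i-1}\ra$, (\ref{energy}) and convexity
give $\E\|g\|_H^2\le w$ and $\nu\E\|g\|_2^2\le C_0\nu\E\la g,Jg\ra\le C_0w$.
By (\ref{balance}),
\[
 \varphi-\nu Jg=r_\nu+\sum_{i=1}^\nu
   \big(c_i\,r_{i-1}(X_i')\Phi(X_i')-Jr_{i-1}\big).
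\]
The summands are martingale differences, so the sum has second moment at most
$\sum_i\E c_ir_{i-1}(X_i')^2\le w$. Hence $\E\|\varphi-\nu Jg\|_H^2\le4w$.
\end{proof}

The last term in the next lemma is the reason why the recursion works: passing
from $M$ to $M^+$ increases the modulus by at most a constant factor.

\begin{lemma}\label{one-level}
Consider a level with block size $\nu$ and a fixed input $M$, and put
$R=M-\sum_ic(Z_i)\,v_i\otimes\Phi(X_i)$. There is a $C_1\ge1$, depending only
on $C_0$, such that
\[
 \E\Big[\sum_i\|v_i\|^2+\Big\|\sum_i\eps_iv_i\Big\|^2+\|R\|_{\HS}^2
   +\omega_{\nu/2}(M^+)^2\Big]\le C_1^2\,\omega_\nu(M)^2 .
\]
\end{lemma}

\begin{proof}
Let $e$ run through an orthonormal basis of the range of $M$, and put
$\varphi=M^\ast e$ and $g=G\varphi$. Then $\la v_i,e\ra=g(X_i)$ and
$R^\ast e=\varphi-\sum_ic(Z_i)g(X_i)\Phi(X_i)$. Let $\E'$ denote expectation
given the first block. Using (\ref{foc}) and (\ref{moments}), we obtain
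\begin{gather*}
 \E'\sum_ig(X_i)^2=\nu\|g\|_2^2,\qquad
 \E'\Big(\sum_i\eps_ig(X_i)\Big)^2\le C_0\,\nu\|g\|_2^2,\\
 \E'\|R^\ast e\|_H^2\le\|\varphi-\nu Jg\|_H^2+\nu\|g\|_2^2 .
\end{gather*}
Since $\sum_e\omega_\nu(M^\ast e)^2=\omega_\nu(M)^2$, the bound
(\ref{g-bound}) settles the first three terms.

For the last term, put $S=(I+\frac\nu2T)^{-1/2}$, $u_i=v_i\otimes\Psi(Z_i)$ and
$b_i=S\Phi(X_i)$. Then $M^+S=\sum_iu_i\otimes b_i$ is a sum of conditionally
i.i.d.\ terms. Moreover, $\|b_i\|\le1$ and
$\E\,b_i\otimes b_i=STS\preceq\frac2\nu I$. For $e\in E\otimes\mathbb F$, the
Cauchy--Schwarz inequality gives
\[
 \big\|\E'\la u_1,e\ra b_1\big\|^2
 =\sup_{\|f\|_H\le1}\big(\E'\la u_1,e\ra\la b_1,f\ra\big)^2
 \le\frac2\nu\,\E'\la u_1,e\ra^2 .
\]
Summing over an orthonormal basis yields
$\|\E'u_1\otimes b_1\|_{\HS}^2\le\frac2\nu\E'\|u_1\|^2$. Therefore
\[
 \E'\,\omega_{\nu/2}(M^+)^2
 \le\nu\,\E'\|u_1\|^2+\nu^2\|\E'u_1\otimes b_1\|_{\HS}^2
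 \le3\,\E'\sum_i\|v_i\|^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{remainder}
Let $q_n=4K\eta(\sqrt{2\lambda})$, so that $q_n\to0$, and suppose that
$q_n\le1$. At every level $j$, for all values of the data and all
$h\in F\cap H_0$,
\[
 \Big\|U_j(h)-M_j\theta+\sum_i\eps_iv_i+R\theta\Big\|
 \le q_n\big\|M_j^+(h-\theta)\big\| .
\]
\end{lemma}

\begin{proof}
Since $\rho(Z_i,\theta)=\eps_i-c(Z_i)\theta(X_i)$, we have
$U_j(\theta)=M_j\theta-R\theta-\sum_i\eps_iv_i$. So the left-hand side equals
$\|U_j(h)-U_j(\theta)\|$.

For $s\in[0,1]$, the function $h^{(s)}=sh+(1-s)\theta$ lies in $F\cap H_0$. By
Lemma~\ref{pilot},
$\|h^{(s)}\|_\infty\le\|h^{(s)}\|_{\tilde H}\le q_n/(4K)$. By
Assumption~\ref{ass-loss}, $L''(z,\cdot)$ equals its Taylor series within
distance less than $1/K$ of $\ft(x)$. Hence
\[
 \rho(z,h)-\rho(z,\theta)
 =(h-\theta)(x)\sum_{p\ge1}a_p(z)\int_0^1h^{(s)}(x)^p\,ds
 =(h-\theta)(x)\,\la\Psi(z),\Theta\ra,
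\]
where
\[
 \Theta=\Big((2K)^p\int_0^1(h^{(s)})^{\otimes p}\,ds\Big)_{p\ge1}\in\mathbb F,
 \qquad \|\Theta\|\le\sum_{p\ge1}(q_n/2)^p\le q_n .
\]
The vector $\Theta$ does not depend on $z$. By (\ref{level}),
$U_j(\theta)-U_j(h)$ is therefore the image of $M_j^+(h-\theta)$ under the
linear map $v\otimes w\mapsto\la w,\Theta\ra v$, which has norm at most
$\|\Theta\|$.
\end{proof}

\begin{lemma}\label{recursion}
Let $\E_0$ denote expectation given the blocks of level $0$. If
$q_nC_1\le1/2$, then
\[
 \E_0\|M_1(h_1-\theta)\|\le4C_1\,\omega_{N/2}(M_1).
\]
\end{lemma}

\begin{proof}
Almost surely all inputs lie in $\operatorname{supp}P_\X$. Then the projection
onto $H_0$ maps $F$ into itself and does not change $M_jh$ for $j\ge1$. As
$h_j$ has minimal norm, it follows that $h_j\in F\cap H_0$.

Put $e_j=\|M_j(h_j-\theta)\|$. For $1\le j<\ell$, the point $M_jh_j$ is the
metric projection of $U_j(h_{j+1})$ onto the compact convex set $M_jF$, and
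this set contains $M_j\theta$. By Lemma~\ref{remainder} and $\|\theta\|_H\le1$,
\begin{equation}\label{step}
 e_j\le\|U_j(h_{j+1})-M_j\theta\|
 \le\Big\|\sum_i\eps_iv_i\Big\|+\|R\|_{\HS}+q_ne_{j+1},
\end{equation}
where $\eps_i$, $v_i$ and $R$ belong to level $j$. This inequality holds
pathwise, so it does not matter that $h_{j+1}$ depends on the data of level
$j$.

Let $W_j^2=\E_0\,\omega_{N_j}(M_j)^2$, where $N_\ell=1$. The operator $M_j$ is
determined by the levels before $j$. Lemma~\ref{one-level}, applied
conditionally on these levels, and (\ref{step}) give
\[
 W_{j+1}\le C_1W_j,\qquad \E_0e_j\le2C_1W_j+q_n\E_0e_{j+1}
 \qquad(1\le j<\ell).
\]
Finally, $T\preceq I$ implies
$e_\ell=\|M_\ell\theta\|\le\|M_\ell\|_{\HS}\le\sqrt2\,\omega_1(M_\ell)$, so
that $\E_0e_\ell\le2C_1W_\ell$. Altogether,
$\E_0e_1\le2C_1W_1\sum_{j\ge0}(q_nC_1)^j\le4C_1W_1$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}]
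If $\psi$ is multiplied by an invertible $m\times m$ matrix, then $M_1$ changes
only by an isometry, and the $h_j$ do not change. Thus $\hat\psi_n$, $\hat S$,
$\hat\Omega$ and the conditional law of the randomization are equivariant, and
we may assume $\Omega_N=I$. Then $\omega_N(\psi)^2=m$, and
$\frac1{10}I\preceq\Omega_n\preceq I$ because $N\le n<10N$. In the following,
$A_i$, $G$, $v_i$ and $R$ belong to level $0$.

\smallskip
\emph{Step 1: The matrix $\hat\Omega$.} By (\ref{energy}),
$\E\operatorname{tr}\hat\Omega\le4C_0m$. For $a\in\R^m$, put
$u_a=(I+NT)^{-1}\psi^\ast a$. Take the inner product of $u_a$ with
(\ref{balance}) for $\varphi=\psi^\ast a$. For $|a|=1$, the Cauchy--Schwarz
inequality gives
\[
 1=\la\psi^\ast a,u_a\ra^2
 \le a\T\hat\Omega a\cdot\Big(\|u_a\|_H^2+\sum_iu_a(X_i')^2\Big).
\]
The last factor is a nonnegative quadratic form in $a$ with expectation
$|a|^2$, so its trace has expectation $m$. Hence $\hat\Omega$ is positive
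definite and $\E\|\hat\Omega^{-1}\|\le m$. In particular, $\hat\Omega$ and
$\hat\Omega^{-1}$ are $O_P(1)$.

\smallskip
\emph{Step 2: The expansion.} By Step 1 and Lemma~\ref{one-level},
\[
 \omega_{N/2}(M_1)\le\|\hat\Omega^{-1/2}\|\,\omega_{N/2}(M_0^+)=O_P(1).
\]
Lemma~\ref{recursion} then yields
$\|M_0^+(h_1-\theta)\|\le\|\hat\Omega^{1/2}\|\,\|M_1(h_1-\theta)\|=O_P(1)$.
Since $\hat\psi_n-\psi(\fs)=U_0(h_1)-M_0\theta$, Lemmas~\ref{remainder} and
\ref{one-level} give
\[
 \Big|\hat\psi_n-\psi(\fs)+\sum_i\eps_iv_i\Big|
 \le t_n\|R\|_{\HS}+q_n\,O_P(1)=o_P(1)
\]
and $\sum_i\eps_iv_i=O_P(1)$. This proves (\ref{expansion}).

\smallskip
\emph{Step 3: Normal approximation.} Let $v(x)=\psi G^\ast\Phi(x)$, so that
$v_i=v(X_i)$. By (\ref{g-bound}), each component of $v$ has $H$-norm $O_P(1)$
and $L_2$-norm $O_P(N^{-1/2})$. Its projection onto $H_0$ has the same values
on the support of $P_\X$. By Lemma~\ref{compact},
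\[
 \sup_{x\in\operatorname{supp}P_\X}|v(x)|=O_P\big(\eta(N^{-1/2})\big)=o_P(1).
\]
Let $\E'$ denote expectation given the first block and put
$V=N\E'\eps_1^2v_1v_1\T$. By (\ref{moments}), $V=O_P(1)$ and
\begin{equation}\label{lyapunov}
 N\,\E'|\eps_1v_1|^p=o_P(1)\qquad\text{for }p=3,4.
\end{equation}
Given the first block, the $\eps_iv_i$ are i.i.d.\ and, by (\ref{foc}),
centered. Lindeberg's replacement argument and (\ref{lyapunov}) for $p=3$ give
\begin{equation}\label{clt}
 \E'\exp\Big(\mathrm i\,a\T\sum_i\eps_iv_i\Big)-\exp\big(-a\T Va/2\big)
 =o_P(1)\qquad\forall\,a\in\R^m .
\end{equation}
Chebyshev's inequality and (\ref{lyapunov}) for $p=4$ give
$\sum_i\eps_i^2v_iv_i\T=V+o_P(1)$. As $|L'(Z_i,\ft(X_i))-\eps_i|\le t_n$, this
sum differs from $\hat S$ by at most
$\sum_i(2t_n|\eps_i|+t_n^2)|v_i|^2=o_P(1)$. Hence $\hat S=V+o_P(1)$. Together
with Step 1, this completes the proof of (a).

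\smallskip
\emph{Step 4: Coverage.} Every subsequence has a further subsequence along
which $(V,\hat\Omega)$ converges in law to some $(V_\infty,\Omega_\infty)$. By
Step 1, $\Omega_\infty$ is almost surely positive definite. Both $V$ and
$\hat\Omega$ are functions of the first block. Therefore (\ref{clt}) and Step 2
show that
\[
 \big(\hat\psi_n-\psi(\fs),\,\hat S,\,\hat\Omega,\,\xi\big)
 \quad\text{converges in law to}\quad
 \big(V_\infty^{1/2}\zeta,\,V_\infty,\,\Omega_\infty,\,\xi\big),
\]
where $\zeta$ and $\xi$ are standard normal and $\zeta$, $\xi$,
$(V_\infty,\Omega_\infty)$ are independent. Put
$\Sigma_\infty=V_\infty+\delta\Omega_\infty$ and condition on
$(V_\infty,\Omega_\infty)$. Then
$\Sigma_\infty^{-1/2}(V_\infty^{1/2}\zeta+(\delta\Omega_\infty)^{1/2}\xi)$ is
standard normal, and
$|\Sigma_\infty^{-1/2}V_\infty^{1/2}\zeta|\le|\zeta|$. The continuous mapping
theorem and the portmanteau theorem give (b).

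\smallskip
\emph{Step 5: The case $\delta=0$.} Fix an integer $l\ge1$ and put
$N'=N/\kappa^l$. By (\ref{polynomial}), $\Omega_{N'}\succeq\varrho^{-l}I$ for
large $n$. Let $|a|=1$, $\varphi=\psi^\ast a$ and $g=G\varphi$. From
(\ref{modulus}) and $\la Jg,h\ra\le\|g\|_2\|h\|_2$ we get
$\omega_{N'}(NJg)\le N\|g\|_2/\sqrt{N'}$. Hence
\[
 \varrho^{-l/2}\le\omega_{N'}(\varphi)
 \le\|\varphi-NJg\|_H+\kappa^{l/2}\sqrt N\,\|g\|_2 .
\]
By (\ref{g-bound}), $\E\sup_{|a|=1}\|\varphi-NJg\|_H^2\le24C_0^2m$. By
(\ref{moments}), $a\T Va\ge N\|g\|_2^2/C_0$. So, for large $n$, Markov's
inequality shows that
\[
 V\succeq\big(4C_0(\kappa\varrho)^l\big)^{-1}I
 \qquad\text{with probability at least }1-96C_0^2m\varrho^l .
\]
As $l$ is arbitrary, the smallest eigenvalue of $V$, and hence that of
$\hat S$, is bounded away from zero in probability. Thus $V_\infty$ is almost
surely positive definite, and Step 4 applies with $\delta=0$.
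\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{band}]
By H\"older continuity, there are a set $\mathcal N\subset\X$ of cardinality
polynomial in $n$ and a map $\pi:\X\to\mathcal N$ with
$\|\Phi(x)-\Phi(\pi x)\|\le n^{-2}$ for all $x$. Let $B$ be the smallest odd
integer with $B\ge8\log(n|\mathcal N|)$. Split the data into $B$ groups of size
$n'=\lfloor n/B\rfloor\asymp n/\log n$. For each group and each
$x\in\mathcal N$, compute the interval $C_{n',1/8}$ for $\fs(x)$ with
$\delta=1$; if $\Phi(x)=0$, take the interval $\{0\}$.

Call an interval good if it contains $\fs(x)$ and has length at most
$C'\omega_{n'}(x)$. As Theorem~\ref{main} is uniform in $\psi$, there is a $C'$
such that, for all large $n$, each interval is good with probability at least
$3/4$. By Hoeffding's inequality, with probability at least
$1-|\mathcal N|e^{-B/8}\ge1-1/n$, more than half of the $B$ intervals are good
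at every $x\in\mathcal N$. On this event, the medians $l(x)$ and $u(x)$ of the
lower and of the upper endpoints satisfy
\[
 \fs(x)-C'\omega_{n'}(x)\le l(x)\le\fs(x)\le u(x)\le\fs(x)+C'\omega_{n'}(x).
\]
Put $\underline f_n(x)=l(\pi x)-1/n$ and $\overline f_n(x)=u(\pi x)+1/n$. The
claim follows from $|\fs(x)-\fs(\pi x)|\le\|\fs\|_Hn^{-2}$ and
$\omega_{n'}(\pi x)\le\omega_{n'}(x)+n^{-2}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{lower}]
In both models, the Kullback--Leibler divergence between $P_f^n$ and
$P_{f+h}^n$ is at most $n\|h\|_2^2/2$. By Pinsker's inequality, their total
variation distance is at most $\sqrt n\,\|h\|_2/2$. Since $I_n$ is closed, this
bound and Fatou's lemma show that $f\mapsto P_f^n(\psi(f)\in I_n)$ is upper
semicontinuous on $\mathcal B$. Hence the sets
\[
 \mathcal B_l=\big\{f\in\mathcal B:\
   P_f^n(\psi(f)\in I_n)\ge1-5\alpha/4\ \text{ for all }n\ge l\big\}
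\]
are closed. They cover the Banach space $\mathcal B$, so by Baire's theorem the
union of their interiors is open and dense.

Let $f$ belong to this union. Choose $l$ and $t\in(0,\alpha]$ such that
$\mathcal B_l$ contains the closed ball of radius $t$ around $f$. For every $n$
there is an $h\in\mathcal B$ with
\[
 \|h\|_{\mathcal B}\le t,\qquad \sqrt n\,\|h\|_2\le t,\qquad \psi(h)=t\,w_n .
\]
In case (a), take $h=t(I+nT)^{-1}\psi/\omega_n(\psi)$. In case (b), take a
sufficiently narrow bump of height $t$ at $x_0$. For $n\ge l$, the interval
$I_n$ contains both $\psi(f)$ and $\psi(f+h)$ with $P_f^n$-probability at least
$1-5\alpha/2-t/2\ge1-3\alpha$.
\end{proof}

\begin{proof}[\bf Proof of Prop.~\ref{failure}]
The input space consists of the point $0$ and of finite sets
$\X_b\subset(2^{-b},2^{1-b})$, $b\ge1$. We describe $\X_b$ in terms of
$s=2^{-b}$ and an integer $\nu$ with $\nu^{-2/3}\le s/4$, which will be $n_b$.
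Let $e,e',e_1,\dots,e_{\nu^3}$ be orthonormal vectors, orthogonal to those used
for other values of $b$. The points of $\X_b$ are as follows.
\[
\begin{array}{c|c|c|c}
 \text{point}&\text{feature vector}&\text{mass}&\E(Y|X)\\ \hline
 u_b&se&s/4&1/2\\
 x_{j,\pm}\ (1\le j\le\nu^3)&s(e\pm e_j)&s/(8\nu^3)\text{ each}&-1/2\\
 u_b'&se'&\nu^{-2/3}&s^2
\end{array}
\]
The point $0$ carries the remaining mass, the feature vector $0$ and the
conditional mean $0$. The inner products of the feature vectors define a
continuous kernel on a compact set. The gradient of the risk vanishes at
$\fs=\sum_bse'\in H$, and $\operatorname{Var}(Y|X)\ge3/4$. So
Assumption~\ref{ass-P} holds, with $\fs(u_b)=0$ and $\fs(u_b')=s^2$. By
(\ref{modulus}), $\omega_n(x)^2\le1/(nP_\X(\{x\}))$. Thus
\[
 \omega_\nu(u_b)\le2(s\nu)^{-1/2},\qquad \omega_\nu(u_b')\le\nu^{-1/6}.
\]

Fix $b$, take a sample of size $\nu$, and let $\nu\to\infty$. By orthogonality,
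the estimate on $\X_b$ depends only on the observations in $\X_b$, whose law
does not depend on the choices made for other values of $b$. With probability
tending to one, no index $j$ occurs twice in the sample. Put
$\tau=2\nu\lambda/s^2$ and $w=\tau/(1+\tau)$. Minimizing over the coefficient
of $e_j$ multiplies the loss of the corresponding observation by $w$. Let
$m_1,m_2,m_3$ be the numbers of observations in the three rows of the table,
and let $S_1,S_2,S_3$ be the sums of their labels. Then, for all $\lambda>0$,
\[
 f_{\mathbf D_\nu,\lambda}(u_b)=\frac{S_1+wS_2}{m_1+wm_2+\tau},\qquad
 f_{\mathbf D_\nu,\lambda}(u_b')=\frac{S_3}{m_3+\tau}.
\]
Here $S_1=s\nu/8+O_P(\sqrt\nu)$, $S_2=-s\nu/8+O_P(\sqrt\nu)$,
$m_3=\nu^{1/3}(1+o_P(1))$ and $S_3=\nu^{1/3}(s^2+o_P(1))$. With probability
tending to one, it follows that
\begin{align*}
 f_{\mathbf D_\nu,\lambda}(u_b)&\ge s\,\nu^{-1/3}/40
   &&\text{for all }\tau\le\nu^{1/3},\\
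 f_{\mathbf D_\nu,\lambda}(u_b')&\le2s^2/3
   &&\text{for all }\tau>\nu^{1/3}.
\end{align*}
In either case the maximum in the proposition is at least $\nu^{1/6}$ times a
positive constant depending only on $s$. It remains to choose $n_b=\nu\ge b$ so
large that this bound holds with probability at least $1-1/b$ and exceeds
$\nu^{1/7}$.
\end{proof}

\end{document}
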